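# The Cost of Differential Privacy in Multi-Agent Linear-Quadratic Control: Planning versus Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller designed for many agents can reveal their cost functions. We determine how much performance must be given up to prevent this. The plant is known, noiseless and time-invariant, with $w\ge4$ states and $r\le w$ inputs. Each of $n$ agents holds a state weight between $\tau I$ and $LI$, where $L\ge2\tau$. A trusted coordinator must ensure $\epsilon$-differential privacy, $\epsilon\le1$, against changes of spectral norm at most $\delta\le L-\tau$ in one weight. In the worst case over plants, the optimal relative excess cost has order $\min\{1,(\delta d/(n\tau\epsilon))^2\}$. Here $d=r\min\{m,w\}$ for an open-loop plan of horizon $m$, $d=rw$ for an infinite-horizon gain of a stabilizable plant, and $d=w\min\{w,rm\}$ for a finite-horizon feedback law that serves all initial states. We further show that the extra cost of finite-horizon feedback is governed by the growth of the plant. If the state matrix has norm at most $e^\gamma$, with $0\le\gamma\le1$, then $d=w\min\{w,r(1+\gamma m)\}$, up to a factor polylogarithmic in $m$.**

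## I. Introduction

When many agents share a dynamical system, the control applied to it reflects their preferences. These preferences may be sensitive, while the control is visible to any observer. Differential privacy [2] limits what the observer can learn, at some price in performance.

Cao, Zhang, Poor and Tian [1] developed a differentially private alternating direction method of multipliers (ADMM) and applied it to linear-quadratic (LQ) control with private cost coefficients. They noted that a private closed-loop policy is difficult to derive, and computed an open-loop plan instead. Their bound on the squared error grows quadratically with the number of decision variables, which is $mr$ for $r$ inputs and horizon $m$. Two questions follow. How far can this dependence on the horizon be reduced? Is private feedback intrinsically harder than private planning?

In this paper, we answer both questions for private state weights, with lower bounds that hold for every mechanism. For planning, the horizon stops mattering once it exceeds the state dimension $w$. An infinite-horizon feedback gain is no harder than a long plan. Finite-horizon feedback can be much harder than either. With one input and $m\ge w$, the number of agents needed in the worst case is linear in $w$ for the first two tasks and quadratic for the third. This gap disappears, up to logarithms, for nonexpansive plants, and it opens in proportion to the logarithm of the growth allowed over the horizon.

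Related Works: The closest work is [1]. Its adjacency relation bounds the difference of two gradients on the whole space, so adjacent quadratics must have equal Hessians. To protect the quadratic weights themselves, we define adjacency directly on these matrices, and all our bounds refer to that relation. Perturbing either the plan or the summed weight suggests the dimension $\min\{mr,w^2\}$ for planning. We obtain $\min\{mr,wr\}$, prove that it is optimal, and incur no dependence on the conditioning of the plant.

Private LQ control with protected state trajectories was studied in [3], and the cost of privacy in LQ games in [4]. Protection of LQ preferences by channel noise was examined in [5], and perturbation of rewards in Markov decision processes in [6]. These works analyze particular mechanisms. We are not aware of earlier minimax bounds for private LQ weights. A qualitative precursor of our separation comes from inverse optimal control, where finite-horizon behavior can identify a weight that a stationary gain does not [7].

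Several of our tools are borrowed. Norm-based noise and the packing method are due to Hardt and Talwar [8], and Lemma 4 uses the exponential mechanism [9]. Lemma 3 is a form of the invariance of optimal control under storage functions [10]. Synthesizing a time weighting from several discount factors appears in [11], and our smoothing kernel is a fast decreasing polynomial in the sense of [12]. Lemma 7 follows Gluskin's use [13] of Šidák's inequality [14].

## II. Problem Formulation and Algorithm Development

In this section, we define three private control tasks and present the mechanism underlying our upper bounds. Throughout, $c,C$ are positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean or spectral norm.

### A. LQ control with private weights

Consider problem (23) of [1] without its linear terms (see Remark 1):
$$\min\ \sum_{i=1}^n\sum_{t=1}^m x_t^\top Q_ix_t+\sum_{t=0}^{m-1}u_t^\top Pu_t\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t. \tag{1}$$
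Here $x_t\in\mathbb R^w$ and $u_t\in\mathbb R^r$. The matrices $A$, $B$ and $P\succ0$ are public. The database is $(Q_1,\dots,Q_n)$, where $\tau I\preceq Q_i\preceq LI$ and $\tau>0$.

**Definition 1.** *Two databases are adjacent if they differ in one matrix, by at most $\delta$ in spectral norm. A mechanism is $\epsilon$-differentially private if the probability of every output event changes by a factor of at most $e^\epsilon$ between adjacent databases.*

The *loss* of an input sequence is one minus the ratio of the optimal cost to its cost. It is zero if both costs vanish, and one if the sequence has infinite cost. The loss of a feedback law is the supremum of this quantity over $x_0$.

For each task below, take the smallest worst-case expected loss of an $\epsilon$-differentially private mechanism, and then the supremum over the public data. This defines three risks:

- $\mathcal R_{\rm plan}(m)$, for releasing $u_0,\dots,u_{m-1}$ when $x_0$ is public;
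- $\mathcal R_\infty$, for releasing a gain $u_t=Kx_t$ when $m=\infty$ and $(A,B)$ is stabilizable;
- $\mathcal R_{\rm fb}(m,\gamma)$, for releasing gains $u_t=K_tx_t$, $0\le t<m$, when $\|A\|\le e^\gamma$. The value $\gamma=\infty$ allows every plant.

We divide the cost by $n\tau$ and set
$$Q=\frac1{n\tau}\sum_iQ_i,\quad R=\frac P{n\tau},\quad \sigma=\frac\delta{n\tau},\quad \Phi(d)=\min\Big\{1,\frac{\sigma^2d^2}{\epsilon^2}\Big\}.$$
Then $Q$ belongs to $\mathcal Q=\{I\preceq Q\preceq(L/\tau)I\}$ and changes by at most $\sigma$ under adjacency.

For trajectories $\xi,\zeta$ with states $\xi_t,\zeta_t$ and inputs $u_t,u_t'$, define
$$T_\Delta(\xi,\zeta)=\sum_{t=1}^m\xi_t^\top\Delta\zeta_t,\qquad \langle\xi,\zeta\rangle_Q=T_Q(\xi,\zeta)+\sum_{t=0}^{m-1}u_t^\top Ru_t'.$$
The cost of $\zeta$ is $\|\zeta\|_Q^2=\langle\zeta,\zeta\rangle_Q$. We have $\|\zeta\|_I\le\|\zeta\|_Q$ and
$$|T_\Delta(\xi,\zeta)|\le\|\Delta\|\,\|\xi\|_I\|\zeta\|_I. \tag{2}$$
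Let $\mathcal Z$ be the space of trajectories starting at zero, on which $\|\cdot\|_Q$ is a norm. For $m=\infty$, these spaces contain only trajectories of finite cost.

### B. Releasing the weight modulo subspaces

Let $\mathbb S$ be the space of symmetric $w\times w$ matrices. For a subspace $\mathcal N$, the quotient $\mathbb S/\mathcal N$ carries the norm $\|\Delta\|_{\mathcal N}=\min_{N\in\mathcal N}\|\Delta-N\|$. Subspaces that have little effect on the optimal control need not be released accurately.

**Algorithm 1** (parameters: public subspaces $\mathcal N_0\supseteq\dots\supseteq\mathcal N_S$)

1. The coordinator collects the weights and forms $Q$.
2. For each $l$, it independently draws $V_l\in\mathbb S/\mathcal N_l$ with density proportional to $\exp\big(-\epsilon\|V_l\|_{\mathcal N_l}/((S+1)\sigma)\big)$. It broadcasts $Y_l=Q+V_l$ modulo $\mathcal N_l$.
3. It chooses $\widehat Q\in\mathcal Q$ minimizing $\sum_l2^{-l}\|\widehat Q-Y_l\|_{\mathcal N_l}$, and outputs $\widehat Q$ and its optimal controller.

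**Lemma 1.** *Algorithm 1 is $\epsilon$-differentially private, and $W=\sum_l2^{-l}\|Q-\widehat Q\|_{\mathcal N_l}$ satisfies*
$$(\mathbb EW^2)^{1/2}\le\frac{\sqrt8\,(S+1)\sigma}{\epsilon}\sum_{l=0}^S2^{-l}\operatorname{codim}\mathcal N_l .$$

All proofs are given in the appendices.

## III. Analysis of Accuracy

In this section, we choose the subspaces, first for arbitrary plants and then for plants of bounded growth. The following assumption is in force for the rest of the paper.

**Assumption 1.** *$w\ge4$, $1\le r\le w$, $0<\epsilon\le1$, $L\ge2\tau$, and $0<\delta\le L-\tau$.*

The choice $\delta=L-\tau$ protects the replacement of one weight by any other.

### A. Bounds for arbitrary plants

The first lemma identifies which errors in the weight matter.

**Lemma 2.** *Let $Q,\widehat Q\in\mathcal Q$, and let $\zeta^*$ and $\widehat\zeta$ minimize $\|\cdot\|_Q$ and $\|\cdot\|_{\widehat Q}$ on the same translate of a subspace $\mathcal V\subseteq\mathcal Z$. Suppose $|T_{Q-\widehat Q}(\xi,\zeta)|\le\eta\|\xi\|_I\|\zeta\|_I$ for all $\xi\in\mathcal V$ and all $\zeta$. Then*
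$$\|\widehat\zeta\|_Q^2-\|\zeta^*\|_Q^2=\|\widehat\zeta-\zeta^*\|_Q^2\le\eta^2\|\widehat\zeta\|_I^2 .$$
*In particular, the loss of $\widehat\zeta$ relative to $\zeta^*$ is at most $\eta^2$.*

Next, $rw$ linear conditions reduce an error in the weight to a terminal term.

**Lemma 3.** *There is a subspace $\mathcal N(A,B)\subseteq\mathbb S$ of codimension at most $rw$ with the following property. For each $\Delta\in\mathcal N(A,B)$ there is a matrix $X$ such that, for all $k\ge1$ and all trajectories $\xi,\zeta$ with $\xi_0=0$,*
$$\sum_{t=1}^k\xi_t^\top\Delta\zeta_t=-\xi_k^\top A^\top XA\,\zeta_k .$$

A plan has only one terminal state, which can be selected separately.

**Lemma 4.** *Let $\mathcal A$ be a public $d$-dimensional affine set of trajectories with a common initial state. An $\epsilon$-differentially private mechanism selects a member whose expected loss, relative to the best member, is at most $36(\sigma d/\epsilon)^2$.*

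**Theorem 1.** *Under Assumption 1,*
$$\mathcal R_{\rm plan}(m)\le176\,\Phi(r\min\{m,w\}),\qquad \mathcal R_\infty\le8\,\Phi(rw),$$
$$\mathcal R_{\rm fb}(m,\infty)\le8\,\Phi(w\min\{w,rm\}).$$

The proof is in Appendix A. A long plan uses two broadcasts. The first has dimension at most $rw$ and determines a nearly optimal route to every reachable terminal state. The second selects the terminal state. Neither dimension depends on the horizon.

### B. Finite-horizon feedback under bounded growth

A feedback law must handle the terminal term for all initial states at once, so Lemma 4 no longer suffices. Instead, we suppress that term by adding linear conditions. Write $\lambda=\log_2(2m)$.

**Lemma 5.** *Let $\|A\|\le e^\gamma$ with $0\le\gamma\le1$, and let $1\le J\le m$ be an integer. There is a subspace of $\mathbb S$ of codimension at most $CJrw(1+\gamma m)\lambda^2$ whose members satisfy*
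$$|T_\Delta(\xi,\zeta)|\le\frac{C\sqrt\lambda}{J}\,\|\Delta\|\,\|\xi\|_I\|\zeta\|_I\qquad\text{for all }\xi\in\mathcal Z\text{ and all }\zeta .$$

**Theorem 2.** *Under Assumption 1, for $0\le\gamma\le1$,*
$$\mathcal R_{\rm fb}(m,\gamma)\le C\lambda^9\,\Phi\big(w\min\{w,r(1+\gamma m)\}\big).$$

The proofs are in Appendix B, and the idea is as follows. By Lemma 3, each discounted infinite-horizon cost requires only $rw$ conditions. A combination of such costs approximates the finite-horizon cost except near time $m$. An optimally controlled trajectory of a slowly growing plant cannot concentrate its cost there. The resulting factor $1/J$ offsets the noise needed to release $J$ times as many numbers.

## IV. Lower Bounds and Hard Examples

In this section, we show that the preceding dimensions cannot be reduced. We use *split plants*, whose state $x=(y,z)$ evolves as
$$y_{t+1}=A_1y_t+B_1u_t,\qquad z_{t+1}=A_2z_t,$$
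with $y_0=0$ and $R=I$. The private information is a cross term between $y$ and $z$.

**Lemma 6.** *Consider a split plant, nilpotent if $m=\infty$. Let $\mathcal M$ contain at least $e^d$ matrices of norm at most one, where $d\ge1$. Suppose that for all distinct $M,M'\in\mathcal M$ there are $z_0$ and $u$ with*
$$\sum_{t=1}^my_t^\top(M-M')z_t\ \ge\ c_0\Big(\sum_{t=1}^m\big(\|y_t\|^2+\|u_{t-1}\|^2\big)\Big)^{1/2}\Big(\sum_{t=1}^m\|z_t\|^2\Big)^{1/2}>0. \tag{3}$$
*Then every $\epsilon$-differentially private feedback law has worst-case expected loss at least $c\,c_0^2\Phi(d)$. If one $z_0$ serves all pairs, the same holds for plans starting at $(0,z_0)$.*

The matrices come from a packing of bounded matrix polynomials.

**Lemma 7.** *For integers $k\ge1$ and $p\ge q\ge1$, there are at least $e^{kpq}$ tuples $(G_0,\dots,G_{k-1})$ of real $p\times q$ matrices with $\sup_\omega\|\sum_lG_le^{\mathrm il\omega}\|\le1$, such that distinct tuples satisfy $\sum_l\|G_l-G_l'\|_F^2\ge q/640^2$.*

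**Theorem 3.** *Under Assumption 1, for $0\le\gamma\le1$,*
$$\mathcal R_{\rm plan}(m)\ge c\,\Phi(r\min\{m,w\}),\qquad\mathcal R_\infty\ge c\,\Phi(rw),$$
$$\mathcal R_{\rm fb}(m,\gamma)\ge c\,\Phi\big(w\min\{w,r(1+\gamma m)\}\big).$$
*The first two bounds hold even for nilpotent $A$ with $\|A\|\le1$.*

The proofs are in Appendix C. The first example is a bank of delay lines, for which the optimal plan reads out a private matrix polynomial. The second rotates slowly while expanding. Each input can then load a new direction once every $O(1/\gamma)$ steps, and all loaded directions incur most of their cost together at the end.

Taking $\gamma=1$ shows that all three bounds of Theorem 1 are tight up to constants. For a target loss $\alpha$ below an absolute constant, the necessary and sufficient number of agents therefore has order $\delta d/(\tau\epsilon\sqrt\alpha)$, with $d$ as follows.

| Released object | $d$ | Case $r=1$, $m\ge w$ |
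|---|---|---|
| Open-loop plan | $r\min\{m,w\}$ | $w$ |
| Infinite-horizon gain | $rw$ | $w$ |
| Finite-horizon feedback, any plant | $w\min\{w,rm\}$ | $w^2$ |
| Finite-horizon feedback, $\gamma\le1$ (up to logarithms) | $w\min\{w,r(1+\gamma m)\}$ | $w\min\{w,1+\gamma m\}$ |

The lower bounds apply to every protocol whose public messages satisfy Definition 1 and determine the controller. They cover all such variants of ADMM, whatever their noise schedule or number of iterations.

**Remark 1.** *Linear costs $a_i^\top x_t$ can be included in the finite-horizon bounds of Theorem 1. Suppose $\|a_i\|\le\tau s$ for a public $s>0$, and let adjacency also change $a_i$ by at most $\delta s$. Append a constant state $s$ and use the weight $\begin{pmatrix}Q_i&a_i/(2s)\\a_i^\top/(2s)&\tau\end{pmatrix}$. It is at least $\tau I/2$ and has sensitivity at most $3\delta/2$. A public linear input cost is absorbed by shifting $u_t$. Both steps add public constants to the cost, and the loss is then measured against the shifted cost.*

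**Remark 2.** *For finite $m$, uncontrollability is not essential. The proof of Lemma 6 uses the disjointness of finitely many pairs of sublevel sets of the loss. At half the level, these are disjoint compact ellipsoids that vary continuously with $(A,B)$. The bounds therefore persist for nearby controllable plants with $B$ of full column rank.*

## V. Conclusion

We have determined, up to constants, the worst-case cost of pure differential privacy for LQ planning, stationary feedback and finite-horizon feedback with private state weights. The cost of planning saturates when the horizon reaches the state dimension. Finite-horizon feedback can require a factor of order $w/r$ more agents, and the growth of the plant governs this factor. For plants of restricted growth, our bounds still differ by a polylogarithmic factor in $m$. We have not addressed running time or approximate differential privacy.

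## Appendix A: Proofs of Lemmas 1–4 and Theorem 1

*Proof of Lemma 1.* Adjacency changes $Q$ by at most $\sigma$ in every quotient norm. By the triangle inequality, each $Y_l$ is $\epsilon/(S+1)$-differentially private, and composition gives the privacy claim.

The variable $\|V_l\|_{\mathcal N_l}$ has a Gamma law with shape $d_l=\operatorname{codim}\mathcal N_l$ and scale $(S+1)\sigma/\epsilon$. Its second moment is $d_l(d_l+1)\le2d_l^2$ times the squared scale. Since $Q$ is feasible in step 3, $W\le2\sum_l2^{-l}\|V_l\|_{\mathcal N_l}$. Minkowski's inequality completes the proof. ∎

*Proof of Lemma 2.* Put $e=\widehat\zeta-\zeta^*\in\mathcal V$. Optimality gives $\langle e,\zeta^*\rangle_Q=\langle e,\widehat\zeta\rangle_{\widehat Q}=0$. This implies the stated equality, and also
$$\|e\|_Q^2=\langle e,\widehat\zeta\rangle_Q=T_{Q-\widehat Q}(e,\widehat\zeta)\le\eta\|e\|_Q\|\widehat\zeta\|_I.\qquad∎$$

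*Proof of Lemma 3.* By pole placement, choose $F=A+BK$ that is nilpotent on the reachable subspace. Set $X=\sum_{j=0}^{w-1}(F^j)^\top\Delta F^j$, and define $\mathcal N(A,B)$ by the $rw$ equations $XB=0$. These imply $F^\top XF=A^\top XA$. Since $F^w\xi_t=0$,
$$\xi_t^\top\Delta\zeta_t=\xi_t^\top X\zeta_t-\xi_t^\top A^\top XA\zeta_t.$$
Moreover, $XB=0$ gives $\xi_t^\top A^\top XA\zeta_t=\xi_{t+1}^\top X\zeta_{t+1}$. The sum telescopes, and its initial term vanishes because $\xi_1=Bu_0$. ∎

*Proof of Lemma 4.* Whether a trajectory has zero cost does not depend on $Q$. If $\mathcal A$ contains such a trajectory, or is a single point, output it. Otherwise put $b=\epsilon/(3\sigma)$. If $b\le d$, any fixed member meets the bound.

For $b>d$, let $\zeta_Q$ be the best member. Sample $\zeta\in\mathcal A$ with density proportional to $N_Q(\zeta)^{-b}$, where
$$N_Q(\zeta)=\|\zeta_Q\|_Q+\|\zeta-\zeta_Q\|_Q .$$
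For adjacent $Q,Q'$, we have $\|\cdot\|_{Q'}\le\sqrt{1+\sigma}\,\|\cdot\|_Q$. Lemma 2 and (2) give $\|\zeta_Q-\zeta_{Q'}\|_{Q'}\le\sigma\|\zeta_Q\|_Q$. Hence
$$N_{Q'}(\zeta)\le\|\zeta_Q\|_{Q'}+\|\zeta-\zeta_Q\|_{Q'}+\sigma\|\zeta_Q\|_Q\le e^{3\sigma/2}N_Q(\zeta).$$
The same holds with $Q,Q'$ exchanged. The ratio of the normalized densities is thus at most $e^{3\sigma b}=e^\epsilon$.

The ratio $t=\|\zeta-\zeta_Q\|_Q/\|\zeta_Q\|_Q$ has density proportional to $t^{d-1}(1+t)^{-b}$, so $t/(1+t)$ has the law $\mathrm{Beta}(d,b-d)$. The loss is $t^2/(1+t^2)\le2t^2/(1+t)^2$. Its mean is at most $2d(d+1)/b^2\le36(\sigma d/\epsilon)^2$. ∎

*Proof of Theorem 1.* Losses never exceed one, so only the quadratic bounds need proof. We run Algorithm 1 with $S=0$. Then $Q-\widehat Q=E+\Delta$, where $\|E\|=W$ and $\Delta\in\mathcal N_0$. Whenever $T_\Delta(\xi,\cdot)=0$ for all $\xi\in\mathcal V$, Lemma 2 applies with $\eta=W$.

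For the stationary gain, take $\mathcal N_0=\mathcal N(A,B)$ and $\mathcal V=\mathcal Z$. Trajectories of finite cost tend to zero, so $T_\Delta$ vanishes by Lemma 3. The Riccati gain for $\widehat Q$ is stabilizing and is optimal for $\widehat Q$ from every initial state. Its loss is at most $W^2$, and Lemma 1 gives the bound.

For finite-horizon feedback, take $\mathcal V=\mathcal Z$ and
$$\mathcal N_0=\{\Delta:\Delta A^jB=0\text{ for }0\le j<m\}. \tag{4}$$
The codimension is at most $w\min\{w,rm\}$, and $\Delta\xi_t=0$ for $\xi\in\mathcal Z$ and $t\le m$. The same argument applies.

For a plan with $m\le w$, apply Lemma 4 to all trajectories from $x_0$. For $m>w$, run Algorithm 1 with $\mathcal N(A,B)$ and budget $\epsilon/2$. Let $\mathcal V=\{\xi\in\mathcal Z:\xi_m=0\}$, and let $\mathcal A$ consist of the trajectories from $x_0$ that are $\widehat Q$-orthogonal to $\mathcal V$. This affine set has exactly one member for each reachable terminal state, so its dimension is at most $w$.

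By Lemmas 2 and 3, the member that ends at the truly optimal terminal state has loss at most $W^2$. Select a member by Lemma 4 with budget $\epsilon/2$. The two steps together are $\epsilon$-differentially private. Since $1-ab\le(1-a)+(1-b)$ on $[0,1]^2$, the expected loss is at most $(32r^2w^2+144w^2)\sigma^2/\epsilon^2$. ∎

## Appendix B: Proofs of Lemma 5 and Theorem 2

*Proof of Lemma 5.*

**Step 1: Approximating a step by exponentials.** Let $a\ge1$ be an integer. We construct a linear combination $\varphi$ of at most $CaJ\log(2aJ)$ functions $e^{-lv}$, with integers $l\ge a$, such that
$$|\varphi(v)-\mathbf 1_{v<0}|\le C\min\{1,e^{-av}\}\big(J^{-1}+e^{-caJ|v|}\big)\qquad(v\ge-1). \tag{5}$$

Let $D$ be the least power of two that is at least $160aJ$. On $[-\pi,\pi]$, put
$$\kappa_0(s)=\prod_{N=2,4,8,\dots,D}\Big(\frac{\sin(Ns/2)}{N\sin(s/2)}\Big)^{2D/N}.$$
This is a nonnegative even trigonometric polynomial of degree at most $D\log_2D$. Each base has modulus at most $\min\{1,\pi/(N|s|)\}$. For $|s|\ge2\pi/D$, the factor with $2\pi/|s|\le N<4\pi/|s|$ shows that $\kappa_0(s)\le2^{-D|s|/(2\pi)}$. For $|s|\le1/D$, each base is at least $1-N^2s^2/24$, so $\kappa_0(s)\ge1-D^2s^2/6\ge5/6$. Therefore $\kappa=\kappa_0/\int\kappa_0$ satisfies
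$$\kappa(s)\le2De^{-D|s|/10}.$$

Put $z_0=e^{-2}$, $H(z)=(\max\{z,z_0\}/z_0)^{-a}$ and $h(z)=H(z)\mathbf 1_{z>z_0}$. The function $\log H$ is $8a$-Lipschitz. Thus $|z'-z|\le|s|$ implies
$$|h(z')-h(z)|\le H(z)\big(8a|s|e^{8a|s|}+\mathbf 1_{|s|\ge|z-z_0|}\big).$$
The formula $\psi(\cos\theta)=\int_{-\pi}^{\pi} h(\cos(\theta-s))\kappa(s)\,ds$ defines a polynomial $\psi$ of degree at most $D\log_2D$. Since $8a\le D/20$, integrating the last inequality gives
$$|\psi(z)-h(z)|\le CH(z)\big(a/D+e^{-D|z-z_0|/10}\big)\qquad(|z|\le1).$$
Set $z=e^{-v-2}$ and $\varphi(v)=e^{-av}\psi(z)$. Then $e^{-av}h(z)=\mathbf 1_{v<0}$ and $e^{-av}H(z)=\min\{1,e^{-av}\}$. Finally, $|z-z_0|\ge c\min\{|v|,1\}$ and $e^{-caJ}\le C/J$. This proves (5).

**Step 2: Optimal trajectories have light tails.** Let $\mathcal Z_k\subseteq\mathcal Z$ consist of the trajectories whose inputs vanish before time $m-k$. Orthogonality below refers to $\langle\cdot,\cdot\rangle_I$. Fix $1\le k\le m$ and put
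$$k'=\lfloor k/2\rfloor,\qquad a=\lfloor4\gamma k\rfloor+1,\qquad\beta=a/k\ge\max\{1/k,4\gamma\}.$$
Suppose $\zeta\perp\mathcal Z_{k'}$, and let $U_j=\sum_{t=m-j+1}^m(\|\zeta_t\|^2+u_{t-1}^\top Ru_{t-1})$ be the cost of its last $j$ steps. We claim that
$$U_j\le3\beta j\,\|\zeta\|_I^2\qquad(1\le j\le m). \tag{6}$$

For $j\le k'$, the last $j$ inputs are optimal for the weight $I$. Comparing them with zero inputs gives
$$U_j\le\Big(\sum_{l=1}^je^{2\gamma l}\Big)\|\zeta_{m-j}\|^2\le\Big(\sum_{l=1}^je^{2\gamma l}\Big)(U_{j+1}-U_j).$$
With $\Gamma_j=\sum_{l=0}^{j-1}e^{-2\gamma l}\le j$, this rearranges to $U_j/\Gamma_j\le U_{j+1}/\Gamma_{j+1}$. Hence $U_j\le j\|\zeta\|_I^2/\Gamma_{k'+1}$ for $j\le k'+1$, and this inequality is trivial for larger $j$. Also, $\Gamma_j\ge\int_0^je^{-2\gamma s}ds\ge j/(1+2\gamma j)$. So $1/\Gamma_{k'+1}\le2/k+2\gamma\le3\beta$, which proves (6).

**Step 3: One time scale.** Take $\varphi$ from Step 1 for this $a$. For each of its exponents $l$, require
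$$\Delta\in\mathcal N(e^{-l/(2k)}A,\,B).$$
Since $a\le4m+1$ and $J\le m$, this imposes at most $CJrw(1+\gamma k)\lambda$ conditions. We claim that they imply
$$|T_\Delta(\xi,\zeta)|\le\frac CJ\|\Delta\|\,\|\xi\|_I\|\zeta\|_I\quad\text{if }\xi\in\mathcal Z_k\text{ and }\xi,\zeta\perp\mathcal Z_{k'}. \tag{7}$$

By (2) and scaling, assume that the three norms equal one. Continue both trajectories beyond time $m$ with zero inputs, and put $f(t)=\xi_t^\top\Delta\zeta_t$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_{t=m-j+1}^m|f(t)|\le\min\{1,3\beta j\},\qquad|f(m+j)|\le3\beta e^{2\gamma j}. \tag{8}$$
Multiplying the states by $e^{-lt/(2k)}$ produces trajectories of the plant $(e^{-l/(2k)}A,B)$. They tend to zero because $l/k\ge\beta>2\gamma$. Lemma 3 therefore gives $\sum_{t\ge1}e^{-lt/k}f(t)=0$ for each exponent $l$. With $v_t=(t-m-\frac12)/k$, it follows that
$$T_\Delta(\xi,\zeta)=\sum_{t\ge1}\big(\mathbf 1_{v_t<0}-\varphi(v_t)\big)f(t).$$
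Since $f(t)=0$ for $t\le m-k$, (5) applies to every nonzero term.

By (8) and summation by parts, the terms with $t\le m$ contribute at most
$$\frac CJ+C\beta\sum_{j\ge1}e^{-c\beta J(j-1/2)}.$$
Since $2\gamma\le\beta/2$ and $\gamma\le1$, those with $t>m$ contribute at most
$$C\beta\sum_{j\ge1}\Big(\frac1Je^{-\beta(j-1/2)/2}+e^{-c\beta J(j-1/2)}\Big).$$
Both expressions are at most $C/J$, because $\sum_{j\ge1}e^{-x(j-1/2)}\le1/x$ for $x>0$. This proves (7).

**Step 4: All time scales.** Choose $0=k_0<k_1<\dots<k_s=m$ with $k_{i-1}=\lfloor k_i/2\rfloor$, so that $s\le\lambda$. Impose the conditions of Step 3 for $k_1,\dots,k_s$. Their number is within the claimed codimension.

Decompose $\zeta=\sum_{i=1}^{s+1}\zeta^i$ orthogonally, with $\zeta^i\in\mathcal Z_{k_i}\cap\mathcal Z_{k_{i-1}}^\perp$ for $i\le s$ and $\zeta^{s+1}\perp\mathcal Z$. Decompose $\xi\in\mathcal Z$ likewise, with $\xi^{s+1}=0$. By symmetry of $T_\Delta$,
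$$T_\Delta(\xi,\zeta)=\sum_{i=1}^s\Big[T_\Delta\Big(\xi^i,\sum_{j\ge i}\zeta^j\Big)+T_\Delta\Big(\zeta^i,\sum_{j>i}\xi^j\Big)\Big].$$
Inequality (7) applies to each term with $k=k_i$. The bound $\sum_{i\le s}\|\xi^i\|_I\le\sqrt s\,\|\xi\|_I$ and its analogue for $\zeta$ finish the proof. ∎

*Proof of Theorem 2.* Put $d=rw(1+\gamma m)$ and $S=\lceil\log_2m\rceil$. For $l<S$, let $\mathcal N_l$ be the intersection of the subspaces of Lemma 5 for $J=1,2,4,\dots,2^l$. Let $\mathcal N_S$ be the intersection of all of these with the subspace (4). Then $\operatorname{codim}\mathcal N_l\le C2^ld\lambda^2$ for every $l\le S$. Lemma 1 gives $\mathbb EW^2\le C\lambda^8(\sigma d/\epsilon)^2$.

Let $\Delta=Q-\widehat Q$. Choose $E_l$ with $\Delta-E_l\in\mathcal N_l$ and $\|E_l\|=\|\Delta\|_{\mathcal N_l}$. Then
$$\Delta=E_0+\sum_{l<S}(E_{l+1}-E_l)+(\Delta-E_S).$$
Apply (2) to $E_0$, and apply Lemma 5 with $J=2^l$ to $E_{l+1}-E_l\in\mathcal N_l$. The last term contributes nothing, by (4). Thus Lemma 2 holds with $\mathcal V=\mathcal Z$ and $\eta=C\sqrt\lambda\,W$, for all initial states simultaneously. The expected loss is at most $C\lambda^9(\sigma d/\epsilon)^2$. If $d>w^2$, use Theorem 1 instead. ∎

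## Appendix C: Proofs of Lemmas 6–7 and Theorem 3

*Proof of Lemma 6.* Put $s=\min\{1/4,\sigma d/(2\epsilon)\}$ and $\Lambda_M=\begin{pmatrix}I&M\\M^\top&I\end{pmatrix}$. Then $0\preceq\Lambda_M\preceq2I$ and $\|\Lambda_M-\Lambda_{M'}\|\le2$.

Split $n\tau s$ into $\lceil2s/\sigma\rceil\le\lceil d/\epsilon\rceil$ pieces of size at most $\delta/2$. Give each agent at most $\lfloor(L-\tau)/\delta\rfloor$ pieces. This is possible because $n\lfloor(L-\tau)/\delta\rfloor\ge n\tau/(2\delta)\ge2s/\sigma$. If agent $i$ receives the total $s_i$, set $Q_i=\tau I+s_i\Lambda_M$.

This database is admissible and has $Q=I+s\Lambda_M$. Switching one piece at a time from $M$ to $M'$ gives a chain of adjacent admissible databases. The output probabilities for any two members of $\mathcal M$ thus differ by a factor of at most $e^{d+1}$.

Fix distinct $M,M'$ and their $z_0$. Write $Z^2=\sum_{t=1}^m\|z_t\|^2$ and $\|u\|_*^2=\sum_{t=1}^m((1+s)\|y_t\|^2+\|u_{t-1}\|^2)$. The cost for $M$ is
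$$\|u\|_*^2+2s\sum_ty_t^\top Mz_t+(1+s)Z^2 .$$
Its minimum is at most $2Z^2$. Its minimizer $u_M$ satisfies $\langle u_M,u\rangle_*=-s\sum_ty_t^\top Mz_t$ for every $u$, and the excess cost of $u$ is $\|u-u_M\|_*^2$. By (3),
$$\|u_M-u_{M'}\|_*\ge c_0sZ/\sqrt2.$$
Let $\theta=c_0^2s^2/32$. Since (3) forces $c_0\le2$, we have $\theta\le1/2$. An input with loss below $\theta$ for $M$ therefore has $\|u-u_M\|_*^2<4\theta Z^2=c_0^2s^2Z^2/8$. No input satisfies this for both $M$ and $M'$.

The events that the output has loss below $\theta$ for $M$ are consequently pairwise disjoint. If each has probability at least $\pi_0$ under its own database, then
$$\pi_0\big(1+(e^d-1)e^{-d-1}\big)\le1,$$
so $\pi_0\le5/6$. Some database has expected loss at least $\theta/6$. Finally, $s^2\ge\Phi(d)/16$. ∎

*Proof of Lemma 7.* Give the $D=kpq$ entries independent standard Gaussian laws, and write $G(\omega)=\sum_lG_le^{\mathrm il\omega}$. Take $1/4$-nets of the unit spheres of $\mathbb R^p$ and $\mathbb R^q$, of sizes at most $9^p$ and $9^q$, and take $8k$ equally spaced frequencies. At all these points, require the real and imaginary parts of $a^\top G(\omega)b$ to have modulus at most $5\sqrt{kp}$.

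There are at most $16k\cdot81^p$ constraints. Each concerns a Gaussian variable of variance at most $k$, and fails with probability at most $2e^{-12.5p}$. Šidák's inequality [14] states that centered jointly Gaussian variables satisfy $\mathbb P(\bigcap_j\{|X_j|\le t_j\})\ge\prod_j\mathbb P(|X_j|\le t_j)$. All constraints therefore hold with probability at least
$$\exp\big(-64k(81e^{-12.5})^p\big)\ge e^{-D}.$$
On this event, $\|G(\omega)\|\le20\sqrt{kp}$ on the grid. Bernstein's inequality $\sup\|G'\|\le k\sup\|G\|$ then gives $\sup_\omega\|G(\omega)\|\le40\sqrt{kp}$.

Bounding the Gaussian density by its maximum shows that a Euclidean ball of radius $\sqrt D/16$ has probability at most $(\sqrt e/16)^D\le e^{-2D}$. A maximal $\sqrt D/16$-separated subset of the event thus has at least $e^D$ members. Divide them by $40\sqrt{kp}$. ∎

*Proof of Theorem 3.* In both examples, unused states and inputs are padded with zero blocks in $A$ and $B$.

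**Plans and stationary gains.** Allow $m=\infty$. Put
$$p=\min\{r,\lfloor w/4\rfloor\},\qquad g=\min\{m,\lfloor w/4\rfloor\},\qquad q=\min\{p,g\}.$$
Let $k$ be the largest integer with $\ell:=(2k-1)q\le g$. Then $k\ge1$, $kp\le w/4$ and $3kq\ge g$.

Use $p$ inputs and the delay line $y_t=(u_{t-1},\dots,u_{t-k})$, with inputs at negative times equal to zero. Let $z$ follow a nilpotent shift, so that $z_t$ is the basis vector $e_t$ for $0\le t\le\ell$ and is zero afterwards. This uses $kp+\ell+1\le w$ states, and $A$ is nilpotent with $\|A\|\le1$.

For a tuple $G$ from Lemma 7, set $G_l=0$ outside $0\le l<k$, and define $M$ as follows. Column $0$ is zero. For $1\le j\le q$, $1\le b\le2k-1$ and $1\le a\le k$, block $a$ of column $(j-1)(2k-1)+b$ is column $j$ of $G_{b-a}$. Up to a column permutation and the zero column, $M$ is the block Toeplitz matrix $[G_{b-a}]$. Its norm is at most that of its symbol, so $\|M\|\le1$. Furthermore,
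$$\sum_ty_t^\top Mz_t=k\sum_{j=1}^q\sum_{l=0}^{k-1}u_{(j-1)(2k-1)+l}^\top\,G_le_j .$$

For two tuples, choose $u_{(j-1)(2k-1)+l}=(G_l-G_l')e_j$, with all other inputs zero. Put $F^2=\sum_l\|G_l-G_l'\|_F^2$. The left side of (3) is $kF^2$. The two sums on its right are at most $2kF^2$ and $2kq$. Since $F\ge\sqrt q/640$, (3) holds with $c_0=1/1280$ and a common $z_0$. Apply Lemma 6 with
$$d=kpq\ge pg/3\ge r\min\{m,w\}/192 .$$
Finite $m$ gives the bound for plans, and $m=\infty$ gives the bound for stationary gains.

**Finite-horizon feedback.** Put $h=\lfloor w/2\rfloor$ and $p=\min\{r,h\}$. For any shape $d_1\times d_2$, Lemma 7 with one coefficient, transposed if necessary, provides at least $e^{d_1d_2}$ matrices of norm at most one with $\|M-M'\|\ge1/640$. For each pair, choose unit vectors $a,b$ with $(M-M')b=\|M-M'\|a$.

Suppose first that $\gamma m<\pi+1$. Take $A_1=B_1=I_p$ and $A_2=I_h$. With $u_0=a$, all other inputs zero and $z_0=b$, we have $y_t=a$ and $z_t=b$ for $t\ge1$. Thus (3) holds with $c_0=1/(640\sqrt2)$. Lemma 6 applies with $d=ph\ge c\,rw(1+\gamma m)$.

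Now suppose that $\gamma m\ge\pi+1$. Put $N=\lceil\pi/\gamma\rceil\le(\pi+1)/\gamma\le m$. Let $k$ be the largest odd integer not exceeding $\min\{m/N,h/p\}$. It is at least one third of this minimum. The cyclic shift on $\mathbb R^k$ does not have the eigenvalue $-1$, so its principal $N$th root $U$ is real and orthogonal, with $\|U^{-j}-I\|\le\pi j/N\le\gamma j$. Take
$$A_1=e^\gamma U\otimes I_p,\qquad B_1=e_1\otimes I_p,\qquad A_2=e^\gamma I_h .$$
This uses $kp+h\le w$ states, and $\|A\|=e^\gamma$.

The vectors $U^{lN-1}e_1$, $1\le l\le k$, are an orthonormal basis. Write $a=\sum_la^{(l)}$ with $a^{(l)}=U^{lN-1}e_1\otimes\alpha_l$. Choose $u_{m-lN}=e^{-\gamma(lN-1)}\alpha_l$, with all other inputs zero, and $z_0=e^{-\gamma m}b$. Then $\sum_t\|u_t\|^2\le1$, and for $0\le j<m$,
$$y_{m-j}=e^{-\gamma j}(U^{-j}\otimes I_p)\sum_{l:\,lN>j}a^{(l)},\qquad z_{m-j}=e^{-\gamma j}b .$$
Thus $\|y_{m-j}\|\le e^{-\gamma j}$. We also have $a^\top y_{m-j}\ge e^{-\gamma j}(1-\gamma j)$. For $j<N$ this follows from $\|U^{-j}-I\|\le\gamma j$, and for $j\ge N$ from $1-\gamma j\le-1$.

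Let $\nu=e^{-2\gamma}$. Adding the negative terms with $j\ge m$ and using $\nu/(1-\nu)\le1/(2\gamma)$, we obtain
$$\sum_{t=1}^my_t^\top(M-M')z_t\ge\|M-M'\|\sum_{j\ge0}\nu^j(1-\gamma j)\ge\frac{\|M-M'\|}{2(1-\nu)} .$$
The two sums on the right of (3) are at most $2/(1-\nu)$ and $1/(1-\nu)$. Hence (3) holds with $c_0=1/2000$. Lemma 6 applies with
$$d=kph\ge\frac h3\min\Big\{\frac{p\gamma m}{\pi+1},\,h\Big\}\ge c\,w\min\{w,r(1+\gamma m)\}.\qquad∎$$
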